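# Active Isolation of Multiple Faults in Discrete Event Systems: The Trade-off Between Delay and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** By forcing and disabling events, a supervisor can reveal fault types that passive observation cannot separate. Cao, Shu and Lin gave a condition for the existence of such a supervisor, assuming that faults of different types never occur in the same run. We remove this assumption and determine how much memory fast isolation requires. The plant is live, has no unobservable cycles, and has $n$ states and $k$ fault types. We first construct a family of bipartite transition systems. It yields a necessary and sufficient condition for solvability, the minimal isolation delay, and supervisors whose delay is within a factor $1+\epsilon$ of the minimum. We then prove matching lower bounds. For large $n$, $2\le k\le n^2$ and $0\le\epsilon\le1$, the worst-case number of supervisor states is $2^{\Theta(nk\min\{nk,\log(2/\epsilon)\})}$. For classical active diagnosis with one fault type, we show that minimal delay requires $2^{\Theta(n^2)}$ states in the worst case, even over a fixed alphabet.

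**Index Terms:** Discrete event systems, active diagnosis, isolatability, forcible events, supervisor synthesis, state complexity.

## I. Introduction

Fault diagnosis asks whether a system has failed and in what way. For discrete event systems, the answer must be inferred from the observable events [2]. When these are not informative enough, a supervisor can steer the plant so that they become so. This is active diagnosis [3].

Cao, Shu and Lin [1] study a supervisor that stays idle until a fault is detected. It then forces and disables events in order to identify the fault type. Their main result, Theorem 3 of [1], states that a valid supervisor exists exactly when the initial states of a bipartite transition system are "good", and it provides one such supervisor. They assume that each run contains at most one fault type, which makes isolation a reachability problem on state estimates. The theorem does not treat the delay or the size of the supervisor.

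The closest quantitative work is by Haar, Haddad, Melliti and Schwoon [4]. They consider one fault type and a disabling supervisor that is active from the start. They show that $2^{\Theta(n)}$ states are necessary and sufficient, and that this size permits a delay of at most twice the minimum. For minimal delay, their bounds are $2^{\Omega(n\log n)}$ and $2^{O(n^2)}$.

Related work treats observable quiescence [5], synthesis for a prescribed delay [6], and forcing under partial observation [8]. Haddad, Lefaucheux and Schwoon [7] attach costs or rewards to faulty runs and obtain tight size bounds for the resulting problems. Our comparison with [7] rests on its abstract. The plants considered here carry no weights.

This paper adds the following to these works.

1. We characterize solvability when any number of fault types may occur in a run, and we synthesize a supervisor whose delay is within any factor $1+\epsilon$ of the minimum (Theorems 1 and 2).
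2. For large $n$, $2\le k\le n^2$ and $0\le\epsilon\le1$, we prove that its worst-case size is optimal up to a constant factor in the exponent. In an intermediate range of $\epsilon$, with $k\to\infty$ and $k=o(n^2)$, we also determine that constant (Theorem 3).
3. In the setting of [4], we close the gap for minimal delay and determine the whole trade-off between delay and memory (Theorem 4).

Under the assumption of [1], we also obtain minimal delay with $(2nk)^{O(n)}$ states. We prove no lower bound for that special case.

Several ingredients are known. Bipartite transition systems come from [9] and [1]. Our construction with two levels is a variant of the breakpoint construction [10] used in [4], and solvability alone could be obtained by adapting [4] to each fault type. Letting the supervisor divide time into intervals extends the alternating color technique [11], which gives a factor-two approximation in [12]. Storing a tape in the knowledge of a player goes back to Reif [13]. Our lower bound adds two devices: it stores $\Theta(nk)$ bits in the fault sets of $n$ states, and it uses a budget game that forces the supervisor to remember the ages of $\Theta(nk)$ faults.

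Sections II and III give the notation and the problem. Section IV constructs the bipartite transition systems, and Section V solves the problem. Section VI proves the lower bounds. Section VII applies the results to active diagnosis, and Section VIII concludes.

## II. Background

A plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, $n=|Q|$ states and language $L(G)$. The observable, unobservable, controllable and forcible events form the sets $\Sigma_o$, $\Sigma_{uo}$, $\Sigma_c$ and $\Sigma_{en}$. The natural projection onto $\Sigma_o^*$ is $P$.

Fault events are unobservable and are partitioned into types $\Pi=\{1,\dots,k\}$. The *fault set* $F(s)\subseteq\Pi$ consists of the types occurring in the string $s$. Logarithms have base 2.

The following assumptions are made in [1].

- **A1.** Every state has an outgoing transition.
- **A2.** There is no cycle of unobservable events.
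- **A3.** $|F(s)|\le1$ for all $s\in L(G)$.

We assume A1 and A2 throughout. We use A3 only in Proposition 1.

A *control decision* is a pair
$$\gamma=\langle\gamma_e,\gamma_d\rangle\in\Upsilon=(\Sigma_{en}\cup\{\sim\})\times2^{\Sigma_c}.$$
It forces $\gamma_e$, unless $\gamma_e={\sim}$, and it disables $\gamma_d$. If $\gamma_e={\sim}$, it *allows* the strings in $(\Sigma-\gamma_d)^*$. Otherwise it allows the empty string and the strings in $\gamma_e(\Sigma-\gamma_d)^*$.

An *isolation supervisor* is a map $S:\Sigma_o^*\to\Upsilon$ that does nothing before a fault is detected:
$$S(P(s))=\langle\sim,\emptyset\rangle\quad\text{for all }s\in L(G)\text{ with }F(s)=\emptyset.\tag{1}$$

Each $s\in L(G)$ factors uniquely as $w_1\cdots w_Jw_{J+1}$, with $w_1,\dots,w_J\in\Sigma_{uo}^*\Sigma_o$ and $w_{J+1}\in\Sigma_{uo}^*$. It belongs to the closed-loop language $L(S/G)$ if each $w_j$ is allowed by $S(P(w_1\cdots w_{j-1}))$. This is the control mechanism of [1].

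We write $H_S(t)$ for the set of strings in $L(S/G)$ that have projection $t$ and whose last factor $w_{J+1}$ is empty.

## III. Problem Statement

Let $s\in L(S/G)$ and $i\in F(s)$. The *age* of $i$ in $s$ is the number of observable events after the first fault of type $i$. Type $i$ is *pending* in $s$ if some string of $L(S/G)$ with the same projection has no fault of type $i$. Such a string can always be chosen in $H_S(P(s))$.

**Definition 1.** The *delay* $d(S)$ is the supremum of the ages of pending types, with $\sup\emptyset=0$. The supervisor is *valid* if $d(S)<\infty$ and $S/G$ is live, meaning that every string of $L(S/G)$ has a proper extension in $L(S/G)$.

This is validity in the sense of [1]. Liveness implies that forced events are physically possible. By A2, bounding the number of observations before isolation is equivalent to bounding the number of events.

The plant is *solvable* if it has a valid supervisor. In that case $d^*$ denotes the least delay of a valid supervisor. A valid $S$ is *$\epsilon$-optimal* if $d(S)\le(1+\epsilon)d^*$. The *size* of $S$ is the least number of states of a Moore machine that outputs $S(t)$ after each $t\in P(L(S/G))$.

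**Quantitative active fault isolation problem.** Given $G$ and $\epsilon\ge0$, decide whether $G$ is solvable and, if it is, find an $\epsilon$-optimal supervisor of small size.

Let $M(n,k,\epsilon)$ be the least size that suffices for all solvable plants with at most $n$ states and $k$ fault types.

The supervisor in [1] depends only on the current state estimate. Without A3, such supervisors are insufficient.

**Example 1.** Let $\Sigma_o=\{a,b,o\}$, $\Sigma_c=\{a,b\}$ and $\Sigma_{en}=\emptyset$. Let $f_i$ have type $i$. The initial state is 0, and the transitions are
$$0\xrightarrow{f_2}1\xrightarrow{o}2\xrightarrow{f_1}3\xrightarrow{u}4,\qquad 2\xrightarrow{a,b}2,\qquad 3\xrightarrow{a,b}5,\qquad 4\xrightarrow{a,b}6,$$
$$5\xrightarrow{a}5,\qquad 6\xrightarrow{b}6,\qquad 5,6,7\xrightarrow{o}7.$$
After every observation in $o\{a,b\}^+$, the estimate labelled with fault sets is
$$\{(2,\{2\}),(5,\{1,2\}),(6,\{1,2\})\}.$$
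A live supervisor that depends only on this estimate always enables $a$ or always enables $b$. Type 1 can then remain pending forever at state 5 or 6. A supervisor that alternately enables only $a$ and only $b$ is valid and has delay 2.

## IV. Bipartite Transition System

We record the ages of pending faults approximately. With each decision, the supervisor chooses a bit $\tau$, and we say that it *ticks* if $\tau=1$. Ticks do not affect the plant. They provide a coarse clock for measuring ages.

Consider tuples $y=(x,U_0,U_1,\dots,U_k,a)$, where $\emptyset\ne x\subseteq Q$, each $U_i\subseteq x$, and $a:Q\times\Pi\to\mathbb N$. The initial tuple $y_0$ has all its sets equal to $\{q_0\}$ and has $a=0$.

Given $y$, $\gamma$, $\tau$ and $\sigma\in\Sigma_o$, a *step* is a triple $(q,w,q')$ such that $q\in x$, $w\in\Sigma_{uo}^*\sigma$ is allowed by $\gamma$, and $q'=\delta(q,w)$. If a step exists, the *successor* $y'$ is defined as follows.

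- $x'$ is the set of end states of steps.
- $U_0'$ is the set of end states of steps with $q\in U_0$ and $F(w)=\emptyset$.
- For $i\in\Pi$, $U_i'$ is the set of end states of steps with $q\in U_i$ and $i\notin F(w)$.
- If $U_i'=\emptyset$, then $a'(q',i)=0$. Otherwise $a'(q',i)$ is the maximum of 0 and the following values over steps into $q'$: the value $a(q,i)+\tau$ when $a(q,i)>0$, and the value 1 when $q\in U_i$ and $i\in F(w)$.

**Lemma 1.** Fix $(\gamma_j,\tau_j,\sigma_j)$ for $j=1,\dots,J$. Let $H$ consist of the strings $w_1\cdots w_J\in L(G)$ in which each $w_j\in\Sigma_{uo}^*\sigma_j$ is allowed by $\gamma_j$. The corresponding $J$th successor of $y_0$ exists if and only if $H\ne\emptyset$. It has the following properties.

1. The sets $x$, $U_0$ and $U_i$ consist of the states reached by all strings of $H$, by its fault-free strings, and by its strings without type $i$, respectively.
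2. If $U_i\ne\emptyset$, then $a(q,i)$ is the maximum of
$$1+\tau_{j+1}+\dots+\tau_J\tag{2}$$
over the strings of $H$ that reach $q$ and contain type $i$, where $w_j$ is the factor containing the first fault of that type. It is 0 if there is no such string.

*Proof.* Use induction on $J$; the case $J=0$ is immediate. The strings for $J+1$ are exactly the strings for $J$ extended by a step. This proves the existence claim and part 1.

If $U_i'\ne\emptyset$, then $U_i\ne\emptyset$, so the induction hypothesis applies to $a(\cdot,i)$. For a string that already contains type $i$, the extension increases (2) by $\tau_{J+1}$. If type $i$ first occurs in the new step, that step starts in $U_i$ and (2) equals 1. These are the two cases in the definition of $a'$. ∎

**Definition 2.** Let $r\ge0$ be an integer. The $Y$-states of $BTS_r$ are the tuples with $a\le r$. A pair $(\gamma,\tau)$ is *admissible* at $y$ if the following hold.

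- (a) If $U_0\ne\emptyset$, then $\gamma=\langle\sim,\emptyset\rangle$.
- (b) Whenever $q\in x$ and an allowed $w\in\Sigma_{uo}^*$ is defined at $q$, some allowed $w\sigma$ with $\sigma\in\Sigma$ is defined at $q$.
- (c) Every successor satisfies $a'\le r$.

An admissible pair leads from $y$ to the $Z$-state $(y,\gamma,\tau)$. From there, each possible observation leads to the corresponding successor.

By (b) and A2, every $Z$-state has a successor. The number of $Y$-states is at most
$$\Lambda_r=3^n(2r+2)^{nk}.$$
Admissibility and successors can be computed by graph searches in $G$.

*Remark.* Condition (b) accepts any next event, whereas (6.3) and (6.4) of [1] require an observable one. The change is needed. Without controllable or forcible events, the plant generating the prefixes of $f_1ouo_1^*+f_2ouo_2^*$, with $u$ unobservable, is live and isolatable. Yet (6.4) rejects its only decision after $o$.

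## V. Solutions

For a set $V$ of $Y$-states, put $\Phi_0(V)=\emptyset$. Let $\Phi_{j+1}(V)$ consist of the $Y$-states that have either

- an admissible pair $(\gamma,1)$ with all successors in $V$, or
- an admissible pair $(\gamma,0)$ with all successors in $\Phi_j(V)$.

These sets are monotone in both $j$ and $V$. They are constant for $j\ge\Lambda_r$.

**Definition 3.** For $\ell\ge1$, the set $Y_g^{r,\ell}$ of *good* states is the greatest fixed point of $\Phi_\ell$ in $BTS_r$.

**Algorithm 1** (good states and a control policy).

1. Let $V$ be the set of all $Y$-states.
2. Replace $V$ by $\Phi_\ell(V)$ until it no longer changes. The result is $Y_g^{r,\ell}$.
3. Give each $y\in V$ the *rank* $\min\{j:y\in\Phi_j(V)\}$, and choose an admissible pair witnessing this rank.

Every successor under a chosen pair lies in $V$. If $y_0$ is good, these choices therefore define a Moore machine starting at $y_0$. Call its output map $S^{r,\ell}$, extended by $\langle\sim,\emptyset\rangle$ to impossible observations.

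**Theorem 1.** Let $r\ge0$ and $\ell\ge1$ be integers.

1. If a valid supervisor has delay at most $(r-1)\ell+1$, then $y_0\in Y_g^{r,\ell}$.
2. If $y_0\in Y_g^{r,\ell}$, then $S^{r,\ell}$ is valid. Its size is at most the number $\nu\le\Lambda_r$ of $Y$-states that it reaches, and its delay is at most $r\min\{\ell,\nu\}$.

*Proof.* 1) Run the given supervisor, ticking at the steps whose index is divisible by $\ell$. Let $y(t)$ be the tuple obtained after the observation $t$.

By Lemma 1, a nonzero entry of $a$ comes from a pending type of age $J-j+1$. Thus $J-j\le(r-1)\ell$, and (2) is at most $r$. Hence condition (c) always holds. Conditions (a) and (b) follow from (1) and liveness.

Let $V=\{y(t):\ell\text{ divides }|t|\}$. Induction on $j=1,\dots,\ell$ shows that $y(t)\in\Phi_j(V)$ whenever $\ell$ divides $|t|+j$. Therefore $V\subseteq\Phi_\ell(V)$, and $y_0\in V\subseteq Y_g^{r,\ell}$.

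2) Along a fault-free string, induction and (a) show that $U_0$ stays nonempty and no control is applied. This proves (1). Lemma 1 and (b) give liveness.

A step without a tick decreases the rank. A sequence of such steps therefore passes through at most $\ell'=\min\{\ell,\nu\}$ states, so any $\ell'$ consecutive steps contain a tick.

Suppose that a pending type first occurred in step $j$ and that $J\ge j$ observations have been made. Lemma 1 gives
$$1+\lfloor(J-j)/\ell'\rfloor\le r.$$
Its age $J-j+1$ is thus at most $r\ell'$. A type that first occurs after the last observation has age 0. ∎

The next theorem extends Theorem 3 of [1]. We read $1/0$ as $\infty$.

**Theorem 2.** A plant satisfying A1 and A2 is solvable if and only if $y_0\in Y_g^{2,\Lambda_2}$. If it is solvable, then
$$d^*=\min\{r:y_0\in Y_g^{r,1}\}\le2\Lambda_2.$$
Moreover, for every $\epsilon\ge0$ it has an $\epsilon$-optimal supervisor of size at most $\Lambda_{\bar r}$, where
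$$\bar r=\lfloor\min\{2\Lambda_2,\ 2+2/\epsilon\}\rfloor.$$
This supervisor can be computed in time polynomial in $\Lambda_{\bar r}$, $|\Sigma|$ and $|\Upsilon|$.

*Proof.* By Theorem 1, solvability is equivalent to $y_0\in Y_g^{2,\ell}$ for some $\ell$. Since $\Phi_\ell$ stabilizes, we may take $\ell=\Lambda_2$. This also gives $d^*\le2\Lambda_2$. Theorem 1 with $\ell=1$ gives the formula for $d^*$.

Now put
$$\ell=\lfloor\epsilon d^*/2\rfloor+1,\qquad r=\lceil(d^*-1)/\ell\rceil+1.$$
Then $d^*\le(r-1)\ell+1$, so $y_0$ is good. Furthermore,
$$r\ell\le d^*+2(\ell-1)\le(1+\epsilon)d^*.$$
We also have $r\le d^*$ and $r\le2+2/\epsilon$, so $r\le\bar r$.

It therefore suffices to run Algorithm 1 for all $r\le\bar r$ and $\ell\le\Lambda_r$, and to keep a successful pair with the least product $r\ell$. ∎

Under all three assumptions of [1], the same construction is much smaller.

**Proposition 1.** A solvable plant satisfying A1–A3 has a supervisor of minimal delay and size $(2nk)^{O(n)}$.

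*Proof.* Let $S=S^{r,\ell}$ be valid. Suppose two strings of $H_S(t)$ reach the same state and have different fault types $i$ and $i'$. They have the same closed-loop continuations, and these can be arbitrarily long. By A3, no continuation contains type $i$. So $i$ stays pending forever, a contradiction.

Thus the faulty strings reaching a state $q$ have a common type $i_q$. A reachable $Y$-state is determined by the following data for each $q$: whether $q\in U_0$, and the pair $(i_q,a(q,i_q))$ if it exists. For $r=2$ there are at most $(6k+2)^n$ possibilities. Theorem 1 now gives $d^*\le2(6k+2)^n$.

Take $r=d^*$ and $\ell=1$, so that the nonzero entries of $a$ are ages. Let two strings of $H_S(t)$ have their first faults in steps $j\le j'$. If $j'-j>n^2$, their pair of states repeats at two of the times $j,\dots,j'-1$. Repeating the intervening segments yields arbitrarily old faults that share their observations with fault-free strings. By (1), all these strings lie in $L(S/G)$, contradicting validity.

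All nonzero entries are therefore within $n^2$ of the largest one. At most $(d^*+1)(2k(n^2+2)+2)^n$ states are reachable. ∎

## VI. Lower Bounds

We first show that a plant can compel every valid supervisor to execute a program. We then give a program for which small delay requires large memory.

### A. Executing programs in a plant

Let $k\ge2$ and $K=\{1,\dots,k-1\}$. A *program* has finitely many registers, including a *root* $\rho$. Each register is either *void* or holds a subset of $K$. Initially $\rho=\emptyset$ and all other registers are void.

The program also has a finite graph of locations. There is an initial location and a different halting location, which is the only location without outgoing edges. Each edge carries one of these instructions.

- $\mathrm{move}(\pi)$, where $\pi$ is a partial map on registers. Simultaneously, each register $R$ receives the old content of $\pi(R)$, or becomes void if $\pi(R)$ is undefined. The duration is 1.
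- $\mathrm{add}(R,i)$, where $R\ne\rho$. It inserts $i$ into $R$. The duration is 2.
- $\mathrm{check}(R,i)$, where $R\ne\rho$. It changes nothing and is legal only if $i\in R$. The duration is 2.

Some locations belong to the environment. Each of them has exactly two outgoing edges $e_0,e_1$, which carry identity moves. At the other locations the supervisor chooses the edge.

A *computation* is a path from the initial location in which all checks are legal. A program is *proper* if, after every finite computation:

- the root is nonvoid and differs from $K$;
- the outgoing adds and checks name nonvoid registers;
- the computation can be extended unless it has halted.

A newly inserted element has age 1 at the end of its add instruction. Its age then grows by the duration of each instruction. Copies inherit ages, and adding an element that is already present does not reset its age. An element $i$ of a register is *open* if some nonvoid register lacks $i$.

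Let $\mathrm{out}(R)$ be the maximum of 1 and all the numbers $|\pi^{-1}(R)|$ for moves of the program. The *width* of the program is $\sum_R\mathrm{out}(R)$.

Finally, split each add and check edge into two halves through a new supervisor location. The resulting edges are called *program events*.

**Lemma 2.** For every proper program of width $w$ with $E\ge2$ edges, there is a plant satisfying A1 and A2 with $k$ fault types, $n=w+O(\sqrt k+\log E)$ states and $O(E+k)$ events. No event is forcible. The controllable events are the program events, and they are observable. The first observation is always an event $\mathsf{start}$, and the following hold.

- **(a)** Let $S$ be valid, and let $\mathsf{start}\,t\in P(L(S/G))$, where $t$ consists of program events. Then $t$ is a prefix of a computation. The supervisor enables only program events that leave the current location. It enables at least one unless the program has halted, and both at an environment location. Each enabled program event can occur next. If $t$ ends an instruction, then $d(S)$ is at least the age of every open element.
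- **(b)** If some strategy for choosing legal edges keeps the ages of all open elements at most $A$, then the plant is solvable and $d^*\le A+n+3$.

*Proof.* **Construction.** Encode the locations, including the new ones, by distinct words $\lambda\in\{0,1\}^\kappa$, where $\kappa=O(\log E)$. Besides the program events, use unobservable events $u,f_1,\dots,f_k$, with $f_i$ of type $i$, and observable events $\mathsf{start},\mathsf{stop},\mathsf{end}$. These additional events are uncontrollable. The states are as follows.

- Each register $R$ has a chain $R^1\xrightarrow{u}R^2\xrightarrow{u}\cdots$ of $\mathrm{out}(R)$ states. The chain of $\rho$ continues through $\kappa+2$ *extra* states.
- There are two disjoint sets of at most $\lceil\sqrt k\rceil$ states, called input and output ports. Each $i\in K$ has its own pair of ports, with the transition $\alpha(i)\xrightarrow{f_i}\beta(i)$. Unused ports are omitted.
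- There are states $c_{j,0},c_{j,1}$ for $j\le\kappa$, and states $z_0,z_1,z_*$. Let $Ctl(\lambda)$ consist of the states $c_{j,\lambda_j}$, together with $z_0,z_1$ unless $\lambda$ is the halting location.
- There is a sink $\omega_0$ with an $\mathsf{end}$ loop. There is a trap $\bot$, from which $u$ and every $f_i$ with $i\in K$ lead to $\omega_0$.
- From $q_0$, the event $f_k$ enters a separate $u$-chain of $\kappa+3$ states. The event $\mathsf{start}$ maps this chain bijectively onto $\{\rho^1\}\cup Ctl(\lambda^{\rm init})$.

A program event $e$ from $\lambda$ to $\lambda'$ labels exactly the following transitions.

1. For a move, it leads from a non-extra state in the chain of $\pi(R)$ to $R^1$, whenever $\pi(R)$ is defined. Different registers $R$ use different source states.
2. For the first half of an add or check on $(R,i)$, it leads from $R^1$ to $\alpha(i)$. For the second half, it leads from $\beta(i)$ to $R^1$. The second half of a check also leads from $\alpha(i)$ to $R^1$. Both halves loop at the first state of every other register.
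3. It maps some of the extra states of $\rho$ bijectively onto $Ctl(\lambda')$.
4. It leads from each $c_{j,1-\lambda_j}$ to $\bot$.
5. It leads from $z_0$ and $z_1$ to $z_*$, except that an environment edge $e_j$ does so only from $z_j$.

Finally, list as $\omega_1,\omega_2,\dots$ the last states of the register chains, the output ports, all the states $c_{j,0},c_{j,1}$, and $z_*$. Add the transitions $\omega_j\xrightarrow{\mathsf{stop}}\omega_{j-1}$.

The plant is deterministic, satisfies A1 and A2, and has the stated size. Type $k$ is isolated at $\mathsf{start}$, so (1) imposes no further restriction.

**Invariant.** Suppose $t$ is a prefix of a computation, its events were enabled, and it ends at $\lambda$. The strings of $H_S(\mathsf{start}\,t)$ satisfy the following.

- **(I1)** Their end states are $Ctl(\lambda)$, the state $z_*$ if $t$ is nonempty, and $R^1$ for each nonvoid $R$. Between the halves of an instruction on $(R,i)$, the state $\alpha(i)$ replaces $R^1$.
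- **(I2)** Each string ending at the state of register $R$ has fault set $R\cup\{k\}$. Its types in $K$ have the ages of the corresponding elements.
- **(I3)** The strings ending at any given state of $Ctl(\lambda)\cup\{z_*\}$ share one fault set. It consists of $k$ and a present or earlier content of $\rho$. None of these strings extends through two further events of the computation.

These statements follow by induction from rules 1–5. Rule 4 is never used, since its source states are unoccupied. The only unobservable path from $\alpha(i)$ to $\beta(i)$ is $f_i$, so an add inserts exactly type $i$. In a legal check, the optional $f_i$ changes neither the fault set nor its ages. For (I3), an event leaving $\lambda$ is undefined at $c_{j,\lambda_j}$ and at $z_*$, and it can take $z_0,z_1$ only to $z_*$.

**Proof of (a).** We use induction on $|t|$. Suppose that $S$ enables an event leaving another location. The two codes differ at some position $j$, so this event takes $c_{j,\lambda_j}$ to $\bot$. By (I3) and properness, the string reaching $\bot$ lacks some $i\in K$. Its uncontrollable continuations $f_i\,\mathsf{end}^*$ and $u\,\mathsf{end}^*$ give infinite delay. Hence no such event is enabled.

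Liveness at $z_0$ and $z_1$ requires an enabled edge at a nonhalting location, and both edges at an environment location. By rule 5, each enabled edge can occur.

Suppose that the first half of an illegal $\mathrm{check}(R,i)$ occurs. By the preceding argument, the second half must then be enabled. After it, two strings with the same observation reach $R^1$, and only one contains type $i$. Both have the same uncontrollable continuations in $u^*\mathsf{stop}^*\mathsf{end}^*$, which again gives infinite delay. So all checks are legal.

The last assertion of (a) follows from (I1) and (I2).

**Proof of (b).** Let $S$ enable only the edge chosen by the strategy, or both edges at an environment location. After halting or observing $\mathsf{stop}$, it disables all program events. The closed loop is live: the states $z_0,z_1$ have an enabled edge whenever they are occupied, and all other states have uncontrollable events.

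Before the first $\mathsf{stop}$, strings with the same observation that end at the same $\omega_j$ have the same fault set. This follows from the invariant, because at most one input port is occupied and each pair of ports carries at most one fault. The subsequent observation $\mathsf{stop}^j\mathsf{end}$ identifies $\omega_j$. Hence nothing is pending once $\mathsf{end}$ has been observed.

Suppose that type $i$ is pending in $s$ with age greater than $n+3$. Then $P(s)=\mathsf{start}\,t\,\mathsf{stop}^j$ with $j\le n$. Delete the last two or three events of $t$ so that the remainder $t'$ ends an instruction.

Take a string with the same observation as $s$ and without type $i$. By (I3), the prefixes of both strings in $H_S(\mathsf{start}\,t')$ end at register states. The prefix of $s$ already contains type $i$. Thus $i$ is an open element after $t'$, and its age there is at most $A$. Its age in $s$ is therefore at most $A+n+3$. ∎

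### B. A program that tests the ages of faults

In the following program, the environment chooses the ages of many faults subject to a total budget. The supervisor must later report these ages within the same budget. Underreporting an age increases the delay, and the budget limits overreporting.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\theta,k_1,k_2\ge1$ be integers, and put $N=mk_1$. Suppose that either $k=k_1+k_2+1$, or $k=2$ and $k_1=k_2=1$. Then there is a solvable plant with $k$ fault types, at most $k^C$ events and at most
$$m+C\bigl(\theta/k_2+\log(N\theta)+\sqrt k\bigr)\tag{3}$$
states such that:

1. every valid supervisor has delay and size at least $2^\theta$;
2. every $2^{-\theta}$-optimal supervisor has size at least $2^{(N-1)\theta-7N}$.

*Proof.* Partition $K$ into sets $K_1,K_2$ of sizes $k_1,k_2$. If $k=2$, take $K_1=K_2=K$ instead. Put $T=2^\theta$ and $B=NT/2$.

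**Step 1: Timers.** Use registers $X_0,\dots,X_{m-1}$. A *timer* is a pair consisting of one of these registers and a type in $K_1$, so there are $N$ timers. The current timer is $(X_0,i)$, with $i$ stored in the location. We use four commands.

- *Next* advances $i$ cyclically and rotates the timer registers when $i$ wraps around. Thus $N$ calls visit every timer and restore the original arrangement.
- *Clear* copies $\rho$ to $X_0$.
- *Set* executes $\mathrm{add}(X_0,i)$.
- *Select* voids $X_1,\dots,X_{m-1}$ and inserts $K_1-\{i\}$ into both $X_0$ and $\rho$. To update $\rho$, it copies $\rho$ to an auxiliary register, performs the additions there, and moves the result back.

Auxiliary registers are voided after use.

**Step 2: The algorithm.** The algorithm runs in rounds. Step 3 makes all rounds have the same duration $L$.

- *Stage 0* takes one round. Compute $T$ and $B$, and clear all timer registers.
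- *Stage 1* has rounds numbered $j=T,T-1,\dots,0$ and starts with budget $B$. In each round, ask the environment for one bit for each timer $p=1,\dots,N$. If the bit is 1 and the remaining budget is at least $j$, set timer $p$ and deduct $j$.
- *Stage 2* takes one round. For $p=1,\dots,N$, ask the supervisor for a number of $\theta+1$ bits. The *claim* $v_p$ is the minimum of this number, $T$, and $B-v_1-\dots-v_{p-1}$. Then ask the environment for a bit. If it is 1, or if $p=N$, select timer $p$ and leave the loop.
- *Stage 3* idles for $T-v_p+1$ rounds, where $p$ is the selected timer, and then halts.

**Step 3: Implementation.** A fixed Turing machine that can request bits and issue the four commands performs this algorithm on input $(N,\theta)$. Give it a tape of $b$ blocks with $k_2$ cells each, where
$$b=2+\lceil c(\theta/k_2+\log(N\theta))\rceil$$
and $c$ is a large absolute constant. The first and last blocks contain end markers. There are $W=(b-2)k_2\ge c(\theta+\log N)$ cells between them.

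Write the input in binary with separators, so that adjacent letters differ, and let each letter fill one block. The remaining blocks are blank. The work of one round needs space $O(\theta+\log N)$ on a separate track, and time polynomial in $N$ and $W$. For large $c$, it fits on the tape and takes at most $2^W$ steps.

To equalize the rounds, simulate this machine by sweeps from one end marker to the other and back. Each sweep simulates one step, or idles if the round's work is finished. It also increments a $W$-bit counter on another track. A round ends when the counter overflows. The sweeping machine and its tape alphabet $\Gamma$ are independent of all parameters.

Index the cells of each block by $K_2$. For $0\le j<b$ and $g\in\Gamma$, use a register $D_{j,g}$. The set $D_{j,g}\cap K_2$ lists the cells containing $g$ in the block that lies $j$ places cyclically after the scanned block. The location stores the machine state and the index of the scanned cell.

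To read cell $i$, offer the supervisor the edges $\mathrm{check}(D_{0,g},i)$ for $g\in\Gamma$. Exactly one is legal. A machine step is implemented as follows.

1. Read the scanned cell. If a bit is requested, obtain it at a location with two identity edges.
2. Copy $\rho$ to auxiliary registers $D'_g$, $g\in\Gamma$. Read each cell $i$ of the block, and add $i$ to the register $D'_g$ of its new symbol $g$.
3. Move each $D'_g$ to $D_{0,g}$. Rotate the tape registers if the head leaves the block.
4. Execute the command, if any. Pad with identity moves so that all steps have the same duration.

To initialize the tape, build the set $K_2$ in an auxiliary register. Since each block is initially constant, one move can copy this set to the appropriate tape registers and copy $\rho$ to the others.

The root is empty before selection and equals $K_1-\{i\}$ afterwards. It is therefore always disjoint from $K_2$. Hence the simulation is correct and the program is proper.

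The program has width $m+O(b)$. A location stores a bounded amount of data and a bounded number of indices of range $O(k)$, so there are $k^{O(1)}$ edges. Lemma 2 now gives (3) and the bound on events. Also $n=O(N+W)$, with a constant independent of $c$. For large $c$ we thus have $n+3\le2^W\le L$.

**Step 4: A supervisor with small delay.** Let $\xi_p$ be the number of the round in which timer $p$ was first set, or 0 if it was never set. Since $\sum_p\xi_p\le B$, the supervisor can claim $v_p=\xi_p$ for every $p$. We bound the ages of open elements under this strategy.

Every sweep rebuilds every tape block from the root. Elements representing tape cells therefore have age at most $L$. All other elements were inserted during Stage 1 or Stage 2. Until the end of the first round of Stage 3, their ages are at most $(T+3)L$.

Let timer $p$, of type $i$, be selected. After the first round of Stage 3, every nonvoid register contains $K_1-\{i\}$. Apart from tape elements, only the element $i$ of $X_0$ can still be open. If it is present, its final age is at most
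$$\bigl((\xi_p+1)+1+(T-\xi_p+1)\bigr)L=(T+3)L.$$
By Lemma 2(b), the plant is solvable and
$$d^*\le(T+4)L.\tag{4}$$

**Step 5: Arbitrary valid supervisors.** Let a Moore machine, possibly infinite, implement a valid supervisor $S$. Order the program events so that $e_0$ precedes $e_1$ at every environment location.

From a machine state $\mu$ reached along a computation, repeatedly take the first enabled program event. This *default continuation* depends only on $\mu$. By Lemma 2(a), it continues the computation until it halts, with the environment always answering 0.

No machine state repeats in a default continuation, since otherwise the continuation would be infinite. The default continuation after $\mathsf{start}$ has at least $T$ events. Hence the size of $S$ is at least $T$.

Now let
$$\Xi=\Bigl\{\xi\in\{0,\dots,T\}^N:\ \sum_p\xi_p=B\Bigr\}.$$
For $\xi\in\Xi$, let the environment request timer $p$ exactly in round $\xi_p$. The budget suffices, and by Lemma 2(a) the supervisor cannot prevent these requests. Let $\mu(\xi)$ be its state at the end of Stage 1.

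The default continuation from $\mu(\xi)$ contains all $N$ claims. The supervisor's bits can be read from the program events, so the claim vector $v$ depends only on $\mu(\xi)$. It satisfies $\sum_pv_p\le B$.

For any $p$, the environment can follow this continuation through the claim $v_p$ and then select timer $p$. The element of that timer stays open until the program halts, because the root lacks its type. It lives through at least $\xi_p+1+(T-v_p+1)$ full rounds. Lemma 2(a) gives
$$d(S)\ge(T+2+\xi_p-v_p)L\qquad\text{for every }p.\tag{5}$$
Some $p$ has $\xi_p\ge v_p$. Hence $d(S)\ge T$, which completes part 1.

**Step 6: Counting.** Suppose $S$ is $(1/T)$-optimal. By (4) and $T\ge2$, its delay is at most $(T+7)L$. Then (5) gives
$$\xi_p\le v_p+5\qquad\text{for every }p.\tag{6}$$
For fixed $v$, the numbers $v_p+5-\xi_p$ are nonnegative integers with sum at most $5N$. Thus at most $\binom{6N}{N}\le2^{6N}$ vectors of $\Xi$ lead to the same machine state.

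The coefficients of $(1+z+\dots+z^T)^N$ are symmetric and unimodal, and $|\Xi|$ is the central one. Therefore
$$|\Xi|\ge\frac{(T+1)^N}{NT+1}\ge\frac{T^{N-1}}N.$$
The size of $S$ is at least $T^{N-1}/(N2^{6N})\ge2^{(N-1)\theta-7N}$. ∎

### C. The trade-off

**Theorem 3.** Consider plants satisfying A1 and A2.

1. For all sufficiently large $n$, all $2\le k\le n^2$ and all $0\le\epsilon\le1$,
$$\log M(n,k,\epsilon)=\Theta\bigl(nk\min\{nk,\log(2/\epsilon)\}\bigr),$$
with absolute constants. In the same range, the largest minimal delay of a solvable plant is $2^{\Theta(nk)}$.
2. If $k\to\infty$, $k=o(n^2)$, $\epsilon\to0$ and $\log(1/\epsilon)=o(nk)$, then
$$\log M(n,k,\epsilon)=(1+o(1))\,nk\log(1/\epsilon).$$

The lower bounds hold for plants with $k^{O(1)}$ events, no forcible events and $\Sigma_c\subseteq\Sigma_o$.

*Proof.* All upper bounds follow from Theorem 2, since
$$\log\Lambda_{\bar r}=n\log3+nk\log(2\bar r+2).$$

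1) Fix a sufficiently small constant $\eta>0$. We use only $k'=\min\{k,\lfloor\eta^2n^2\rfloor\}$ fault types. The remaining types label no transitions. Apply Proposition 2 with $k'$ types, $m=\lfloor n/2\rfloor$ and $k_1,k_2\ge k'/4$. Such values exist for every $k'\ge2$.

Put $\theta_0=\lfloor\eta nk_2\rfloor$. For $\theta\le\theta_0$, the bound (3) is at most
$$n/2+2C\eta n+O(\log n)\le n.$$
Both $N$ and $\theta_0$ are $\Omega(nk)$.

With $\theta=\theta_0$, every valid supervisor has delay and size $2^{\Omega(nk)}$. This proves the delay bound and settles the case $\epsilon>2^{-28}$.

For $\epsilon\le2^{-28}$, take $\theta=\min\{\theta_0,\lfloor\log(1/\epsilon)\rfloor\}\ge28$. An $\epsilon$-optimal supervisor is $2^{-\theta}$-optimal, so
$$\log M\ge(N-1)\theta-7N\ge N\theta/4.$$

2) Take $\theta=\lfloor\log(1/\epsilon)\rfloor$, $k_2=\lceil k\sqrt{\theta/(nk)}\,\rceil$ and $k_1=k-k_2-1$. Then $k_2=o(k)$ and $\theta/k_2=o(n)$. By (3), we may choose $m=n-o(n)$, so $N=(1-o(1))nk$. Since $\theta\to\infty$, Proposition 2 gives $\log M\ge(1-o(1))nk\theta$. ∎

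## VII. Application to Active Diagnosis

In classical active diagnosis [3], [4], there is one fault type, no event is forcible, and $\Sigma_c\subseteq\Sigma_o$. The supervisor may act from the beginning, so condition (1) is dropped. Let $M_1(n,\epsilon)$ be the analogue of $M$ in this setting, still under A1 and A2.

**Theorem 4.** For all sufficiently large $n$ and all $0\le\epsilon\le1$,
$$\log M_1(n,\epsilon)=\Theta\bigl(n\min\{n,\log(2/\epsilon)\}\bigr).$$
If $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$, then $\log M_1(n,\epsilon)=(1+o(1))\,n\log(1/\epsilon)$. The lower bounds hold over a fixed alphabet. In particular, active diagnosers of minimal delay need $2^{\Theta(n^2)}$ states in the worst case.

*Proof.* Delete condition (a) from Definition 2. Its only purpose was to enforce (1), so Theorems 1 and 2 give the upper bounds with $k=1$. The resulting machine can also announce the fault, which it does when $U_1=\emptyset$.

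For the lower bounds, take Proposition 2 with $k=2$ and replace the initial event $f_2$ by $u$. That fault served only to release the supervisor from (1), so the proof is unchanged. We obtain a plant with one fault event, boundedly many events, and $m+O(\theta+\log m)$ states, where $N=m$.

The parameter choices in the proof of Theorem 3(1) give the first claim. For the second, take $\theta=\lfloor\log(1/\epsilon)\rfloor$ and $m=n-o(n)$. ∎

One may also count the observation that reveals the fault, making the delay $d(S)+1$. Theorem 4 holds under that convention too. The upper bounds carry over directly. In Step 6, the permitted value of $d(S)$ grows by at most $1<L$, so (6) still follows by integrality.

## VIII. Conclusions

We have solved the active fault isolation problem for live plants without unobservable cycles, allowing several fault types in one run. One family of bipartite transition systems decides solvability and gives supervisors of minimal or nearly minimal delay. For large $n$ and $2\le k\le n^2$, the worst-case memory grows from $\Theta(nk)$ bits at twice the minimal delay to $\Theta(n^2k^2)$ bits at the minimal delay, and Theorem 3 determines its order throughout. Whether the smaller bound of Proposition 1 is tight under A3 is left open.
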